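# The price of unknown accuracy and cost rates in context-aware multi-fidelity Monte Carlo estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware multi-fidelity Monte Carlo divides a budget between training low-fidelity models and sampling. The division is computed from rates that predict the accuracy and cost of models not yet trained. This work determines how far the method can do without that advance knowledge. We assume monotone rates, and that the correlation and cost of a model are disclosed free of charge once it is trained, and not before. Suppose that training samples can be reused for estimation and that the evaluation costs of the model families differ by at most a factor $\Lambda$. Then the smallest worst-case ratio of the mean-squared error to that of the best hierarchy with known rates is exactly $1/(1-\Lambda^{-1/(\Lambda-1)})$. For a single family this is $\mathrm e/(\mathrm e-1)$. An unbiased estimator attains the ratio for hierarchies of any depth, and no black-box sampling algorithm does better. We also find the exact ratio without reuse, given a lower bound on the costs. With no restriction on the costs, matching the error obtained with known rates takes twice the budget in the worst case, even for convex accuracy rates.

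## 1 Introduction

Multi-fidelity methods reduce the variance of Monte Carlo estimators by using inexpensive models as control variates. When these models are learned from high-fidelity data, training competes with sampling for the same budget. The context-aware multi-fidelity Monte Carlo (CA-MFMC) method of Farcaş, Peherstorfer, Jenko, Neckel and Bungartz [1] balances the two for hierarchies that combine several families of models. Its input is an accuracy rate and a cost rate for each family. In [1], these rates are fitted to pilot runs before the budget is allocated, so one must either train models in advance or trust an extrapolation.

In this work, we ask what can be achieved when the rates are discovered during training. We compare the mean-squared error (MSE) of an algorithm with that of the best CA-MFMC estimator for known rates. We call the smallest achievable worst-case ratio the *price* of unknown rates. Let

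$$
R(\Lambda)=\frac1{1-\Lambda^{-1/(\Lambda-1)}},\qquad R(1)=\frac{\mathrm e}{\mathrm e-1}\approx1.58 .
\tag{1.1}
$$

For monotone rates, in the setting of Section 3.1, we prove the following.

| Known in advance | Training samples reusable | Budget | Price |
|---|---|---|---|
| costs of the families differ by at most a factor $\Lambda$ | yes | $p$ | exactly $R(\Lambda)\sim\Lambda/\log\Lambda$ |
| all costs are at least $w$ | no | $p$ | exactly $\bigl(1-(1-w)w^{w/(1-w)}\bigr)^{-1}$ |
| nothing | either | $(1+\gamma)p$ | exactly $1/\gamma$ |
| no error falls faster than $n^{-\alpha}$ | either | $p$ | at most $4/3$ for $\alpha=1$; of order $\alpha/\log\alpha$ for large $\alpha$ |

The upper bounds are attained by unbiased estimators. The lower bounds hold for all black-box sampling algorithms, including adaptive, nonlinear and biased ones. As in [1], we charge only for model evaluations and treat the correlations of trained models as available. This strengthens the lower bounds and is a restriction on the upper bounds.

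We build on the MFMC estimators of [2, 3]. The trade-off between training and sampling was introduced in [4] and extended in [1, 5], in each case with given rates. Unknown covariances of a fixed set of models are treated in [6, 7, 8]. Our question is complementary, because what is unknown here is the quality of models that do not exist yet. Using the same samples to fit a control variate and to estimate is an established idea; see, for example, [9].

Our stopping rule draws on online algorithms. The constant $\mathrm e/(\mathrm e-1)$ is that of randomized ski rental [10]. Restarting whenever the best value so far improves is an idea from [11], and a scalar game of the form used in Lemma 2 appears in [12]. The contribution here is an exact reduction, in both directions, of the training of hierarchies to that game. Its key is a bound, computable from the trained models, on what any future hierarchy can achieve (Lemma 4). We know of no earlier bounds on the price of unknown rates.

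Section 2 recalls MFMC and defines the benchmark. Section 3 constructs the estimators, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Multi-fidelity Monte Carlo estimation with a given hierarchy

We estimate $\mu_0=\mathbb E[f^{(0)}(\boldsymbol\Theta)]$. The variance and the evaluation cost of the high-fidelity model $f^{(0)}$ are normalized to one. The *error* of a low-fidelity model is $q=1-\rho^2\in[0,1]$, where $\rho$ is its correlation with $f^{(0)}$.

Consider models $g_1,\dots,g_l$ with errors $q_i$ and costs $w_i$. Put $q_0=0$, $q_{l+1}=1$, $w_0=1$ and $\Delta_i=q_{i+1}-q_i$. The MFMC estimator with sample sizes $m_0\le\dots\le m_l$ and optimal coefficients is unbiased. For any order of the models, its MSE is [3]

$$
\sum_{i=0}^l\frac{\Delta_i}{m_i}=\frac1{m_l}+\sum_{i=1}^l q_i\Bigl(\frac1{m_{i-1}}-\frac1{m_i}\Bigr).
\tag{2.1}
$$

A *hierarchy* $H$ is a list of distinct models with $q_1\le\dots\le q_l$. We write

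$$
q(H)=q_1,\qquad D(H)=\sum_{i=1}^l\sqrt{w_i\Delta_i}.
$$

The empty hierarchy has $q=1$ and $D=0$ and gives standard Monte Carlo. We use the convention $0/0=0$.

**Lemma 1.** *Let $H$ be a hierarchy and $m,B\ge0$. There is an MFMC estimator with MSE at most*

$$
q(H)/m+D(H)^2/B
\tag{2.2}
$$

*that uses $\lfloor m\rfloor+1$ high-fidelity samples. Its low-fidelity cost is at most $B$ plus one evaluation of each model of $H$.*

*Proof.* If $D=0$, then $q=1$ and standard Monte Carlo suffices. Otherwise take $m_0=\lfloor m\rfloor+1$ and $m_i=\lfloor B\sqrt{\Delta_i/w_i}/D\rfloor+1$. Delete every model whose sample size does not exceed all the preceding ones. In (2.1), each original $\Delta_i$ is then divided by $\max_{i'\le i}m_{i'}\ge m_i$, which gives (2.2). ∎

For $m+B=K$, the minimum of (2.2) is $(\sqrt q+D)^2/K$. It is attained at $B=KD/(\sqrt q+D)$.

### 2.2 Context-aware estimation with known rates

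There are finitely many families of models $f^{(j)}_n$, with $j=1,\dots,k$ and $n=0,1,\dots$. The model $f_n^{(j)}$ is trained on the first $n$ high-fidelity training samples.

**Assumption 1.** Conditionally on the training data, the error $q_j(n)$ and the cost $w_j(n)\in(0,1]$ of $f_n^{(j)}$ depend only on $j$ and $n$. The error is nonincreasing in $n$, and the cost is nondecreasing in $n$.

This assumption holds throughout. It asks of the actual errors and costs the monotonicity that [1] asks of their bounds. Let $\mathcal H_n$ be the set of hierarchies whose models need at most $n$ training samples. For an integer budget $p$, define

$$
v(n)=\min_{H\in\mathcal H_n}\bigl(\sqrt{q(H)}+D(H)\bigr)^2,\qquad
V(n)=\frac{v(n)}{p-n},\qquad
\mathrm{OPT}=\min_{0\le n<p}V(n).
\tag{2.3}
$$

The benchmark OPT optimizes the selection of models and their training sizes. It lets models share training samples and allows several members of one family. It is therefore at most the MSE of the CA-MFMC estimator of [1].

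## 3 Context-aware estimation with unknown rates

### 3.1 Setup

An *algorithm* draws independent inputs and evaluates $f^{(0)}$, or any trained model, at any input drawn so far. It sees the inputs only through these outputs, and the training procedures are black boxes. Once $n$ training samples exist, it is told the variance, correlation and cost of each $f_n^{(j)}$. Its decisions and its final estimate may depend on everything it has seen and on its own randomness.

We distinguish two settings.

- *With reuse*, every high-fidelity evaluation is seen by the algorithm and joins the training set. This describes regression on random inputs.
- *Without reuse*, training samples are bought separately at unit cost and are not available for estimation. This is how [1] treats them.

An algorithm has budget $P$ if its cost is at most $P$ in every run. Because (2.3) ignores rounding, we leave one evaluation of $f^{(0)}$ and one of each $f_n^{(j)}$ uncharged. The same convention applies to the lower bounds. Unless stated otherwise, $P=p$.

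The *price* of a class of problems is

$$
\limsup_{p\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \frac{\mathrm{MSE}}{\mathrm{OPT}},
$$

where OPT always refers to the budget $p$.

### 3.2 A randomized rule for ending the training

Fix $\Lambda\ge1$ and write $R=R(\Lambda)$. For $u\ge0$ and $s\in[0,\infty]$, let

$$
c(u,s)=\begin{cases}1+\Lambda u,&u<s,\\ s,&u\ge s.\end{cases}
$$

One may think of $u$ as how long we are willing to wait for a better model, and of $s$ as when it arrives.

Put $\phi(u)=(1+(\Lambda-1)u)^{1/(\Lambda-1)}$, with $\phi(u)=\mathrm e^u$ if $\Lambda=1$. Define random variables $U\in[0,1]$ and $S\in[0,1]\cup\{\infty\}$ by

$$
\mathbb P(U\le u)=(R-1)(\phi(u)-1),\qquad \mathbb P(S>u)=\phi(u)^{-\Lambda},\qquad 0\le u\le1 .
$$

The first formula defines a distribution because $R=\phi(1)/(\phi(1)-1)$.

**Lemma 2.** *For $s\in[0,1]$ and $u\ge0$,*

$$
\mathbb E[c(U,s)]=Rs,\qquad \mathbb E[c(u,S)]\ge1,\qquad \mathbb E[\min\{S,1\}]=1/R .
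$$

*Proof.* We use $(1+(\Lambda-1)u)\phi'(u)=\phi(u)$. Let $F$ be the distribution function of $U$. The first expectation vanishes at $s=0$ and has derivative

$$
(1+(\Lambda-1)s)F'(s)+1-F(s)=R .
$$

Let $\Psi=\phi^{-\Lambda}$. The second expectation equals one at $u=0$. Its derivative on $[0,1]$ is $(1+(\Lambda-1)u)\Psi'+\Lambda\Psi=0$, and it is nondecreasing for $u\ge1$. Finally, $\Psi=-(1/\phi)'$, so $\int_0^1\Psi=1-1/\phi(1)=1/R$. ∎

Let $a(n)$ be a positive nondecreasing sequence with $a(n)\le v(n)$, whose $n$th term is known after $n$ training samples. Draw $U$ once and set

$$
x(n)=\frac{a(n)}{p-n},\qquad X(n)=x(n)+U\bigl(V(n)-x(n)\bigr).
\tag{3.1}
$$

Call $n<p$ a *record* if $V(n)<V(n')$ for all $n'<n$. In particular, $0$ is a record. At each record, the algorithm sets a real deadline

$$
T(n)\in\bigl[\,p-a(n)/X(n),\ p\,\bigr].
\tag{3.2}
$$

Since $X(n)\ge x(n)$, we have $T(n)\ge n$. If another record occurs in $(n,T(n)]$, the deadline is reset there. Otherwise training ends after $\lfloor T(n)\rfloor$ samples, and we say that the algorithm *stops with record $n$*.

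The next lemma shows that the number of resets does not affect the error bound.

**Lemma 3.** *Suppose that, whenever the algorithm stops with record $n$, its MSE given $U$ is at most*

$$
V(n)+\Lambda\bigl(X(n)-x(n)\bigr).
\tag{3.3}
$$

*Then its MSE is at most $R\cdot\mathrm{OPT}-(R-1)x(0)$.*

*Proof.* Let $0=n_0<\dots<n_r$ be all records of the problem, whether or not the algorithm reaches them. Write $V_i,x_i,X_i$ for the values at $n_i$, and put $x_{r+1}=V_r=\mathrm{OPT}$. Since $x$ is increasing and $x_r\le V_r$, we have $x_i\le x_{i+1}\le V_i$ for all $i\le r$. Define

$$
s_i=\frac{x_{i+1}-x_i}{V_i-x_i}\in[0,1],\qquad C_i=(V_i-x_i)\,c(U,s_i).
$$

Then $C_i\ge x_{i+1}-x_i\ge0$, and Lemma 2 gives $\mathbb E[C_i]=R(x_{i+1}-x_i)$. Suppose that the algorithm stops with record $n_i$.

Case 1: $i<r$. Then $T(n_i)<n_{i+1}$, and (3.2) gives

$$
X_i\le \frac{a(n_i)}{p-T(n_i)}<x_{i+1}.
$$

Hence $U<s_i$.

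Case 2: $i=r$. Then either $V_r=x_r$, or $U<1=s_r$ almost surely.

In both cases, (3.3) equals

$$
x_i+(V_i-x_i)(1+\Lambda U)=x_i+C_i\le x_0+\sum_{i'=0}^rC_{i'} .
$$

The expectation of the right-hand side is $x_0+R(\mathrm{OPT}-x_0)$. ∎

### 3.3 Estimation with reusable training samples

**Assumption 2.** A constant $\Lambda\ge1$ is known such that $w_i(n)\le\Lambda w_j(n)$ for all $i,j,n$.

For one family this holds with $\Lambda=1$, however fast the cost grows with $n$.

No future model can cost less than $\underline w(n)=\min_jw_j(n)$. The best that further training could deliver is thus a perfectly correlated model of that cost. This motivates the definition

$$
A(n)=\min_{H\in\mathcal H_n}\Bigl(\sqrt{\underline w(n)\,q(H)}+D(H)\Bigr)^2 .
\tag{3.4}
$$

**Lemma 4.** *The sequence $A(n)$ is positive and nondecreasing, and $A(n)\le v(n)$. Under Assumption 2, every hierarchy $H$ that attains $v(n)$ satisfies $D(H)^2\le\Lambda A(n)$.*

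*Proof.* Positivity and $A(n)\le v(n)$ hold because all costs lie in $(0,1]$.

Let $n\le n'$, and take a hierarchy with the fewest models that attains $A(n')$. With $w_0$ replaced by $\underline w(n')$, we have $\sqrt{A(n')}=\sum_{i=0}^l\sqrt{w_i\Delta_i}$. If $w_i\ge w_{i-1}$, deleting $g_i$ does not increase this sum, because

$$
\sqrt{w_{i-1}(\Delta_{i-1}+\Delta_i)}\le\sqrt{w_{i-1}\Delta_{i-1}}+\sqrt{w_i\Delta_i}.
$$

The costs therefore decrease strictly along the hierarchy. The models that cost less than $\underline w(n)$ form a final segment $H'$, possibly empty. By Assumption 1, $H'\in\mathcal H_n$. The other terms have $w_i\ge\underline w(n)$, and their $\Delta_i$ sum to $q(H')$. They contribute at least $\sqrt{\underline w(n)q(H')}$. Hence $A(n')\ge A(n)$.

For the last claim, assume that $H$ is nonempty. Its first model $g_1$ costs at most $\Lambda\underline w(n)$. Now let $H'$ attain $A(n)$. Put $H''=H'$ if $q(H')\le q(H)$, and $H''=(g_1,H')$ otherwise. In both cases $q(H'')\le q(H)$ and

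$$
D(H'')\le\sqrt{\Lambda\underline w(n)q(H')}+D(H')\le\sqrt{\Lambda A(n)} .
$$

The minimality of $H$ implies $D(H)\le D(H'')$. ∎

**Proposition 1.** *With reuse and under Assumption 2, there is for every budget $p$ an unbiased estimator with $\mathrm{MSE}\le R(\Lambda)\,\mathrm{OPT}$.*

*Proof.* Apply the rule of Section 3.2 with $a=A$, evaluating $f^{(0)}$ at independent inputs. At a record $n$, choose $H$ that attains $v(n)$, write $q=q(H)$ and $D=D(H)$, and set

$$
B^*=\frac{(p-n)D}{\sqrt q+D},\qquad B=\min\Bigl\{B^*,\frac{A(n)}{X(n)}\Bigr\},\qquad T(n)=p-B .
$$

This deadline satisfies (3.2).

On stopping with record $n$, discard all models trained on more than $n$ samples. The evaluations numbered $n+1,\dots,\lfloor T(n)\rfloor$, together with one uncharged evaluation, become the high-fidelity samples in Lemma 1, with $m=T(n)-n$. The low-fidelity budget is $B$, so the charged cost is at most $p$.

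The final record, the hierarchy and the deadline depend only on $U$ and on the rates. Given $U$, the reused inputs are therefore independent draws, independent of the training data of $H$. The estimator is unbiased and (2.2) applies.

If $B=B^*$, its MSE given $U$ is at most $V(n)$. Otherwise $B=A(n)/X(n)<B^*\le p-n$, and Lemma 4 bounds that MSE by

$$
\frac q{p-n-B^*}+\frac{D^2}B
=V(n)+D^2\Bigl(\frac1B-\frac1{B^*}\Bigr)
\le V(n)+\Lambda A(n)\Bigl(\frac1B-\frac1{p-n}\Bigr).
$$

The right-hand side is (3.3), and Lemma 3 completes the proof. ∎

For a single family, a small additional budget removes the loss altogether.

**Proposition 2.** *With reuse and under Assumption 2 with $\Lambda=1$, an unbiased estimator with budget $9p/8$ has $\mathrm{MSE}\le\mathrm{OPT}$.*

*Proof.* At a record $n$, choose $H$ as above, put $y=D/\sqrt{v(n)}\in[0,1]$, and use the deadline $T=p-y^2(p-n)$. Suppose that no record occurs in $(n,T]$. For $T<n'<p$, Lemma 4 gives

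$$
V(n')\ge \frac{A(n)}{p-T}\ge \frac{D^2}{p-T}=V(n).
$$

Thus $V(n)=\mathrm{OPT}$. Reuse the samples as before, with low-fidelity budget $p-T+p/8$. By Lemma 1,

$$
\mathrm{MSE}\le V(n)\Bigl(\frac{1-y}{1+y}+\frac{y^2}{y^2+1/8}\Bigr).
$$

The bracket is at most one because $y(y-1/2)^2\ge0$. ∎

### 3.4 Estimation without reuse

**Proposition 3.** *Suppose that all costs are known to be at least $w\in(0,1)$. Without reuse, there is for every budget $p$ an unbiased estimator with $\mathrm{MSE}\le R_0(w)\,\mathrm{OPT}$, where*

$$
\frac1{R_0(w)}=w+\frac{1-w}{R(1/w)}=1-(1-w)w^{w/(1-w)} .
$$

*Proof.* We have $w\le v(n)\le1$. Apply Section 3.2 with $\Lambda=1/w$, $a(n)=w$ and $T(n)=p-w/X(n)$. Spend the remaining budget on new samples. Given $U$, the MSE is at most

$$
\frac{v(n)X(n)}w=V(n)+\frac{v(n)}w\bigl(X(n)-x(n)\bigr),
$$

which is at most (3.3). By Lemma 3, this algorithm has MSE at most $R\cdot\mathrm{OPT}-(R-1)w/p$.

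Run it with probability $1/(1+(R-1)w)$. Otherwise run standard Monte Carlo, whose MSE is $1/p$. The terms in $1/p$ cancel, which leaves the factor $R/(1+(R-1)w)=R_0(w)$. ∎

The last two upper bounds need no information about the costs.

**Proposition 4.** *With or without reuse, unbiased estimators achieve the following.*

*(a) With budget $(1+\gamma)p$ and $\gamma>0$, $\mathrm{MSE}\le\mathrm{OPT}/\gamma$.*

*(b) Suppose that $n^\alpha q_j(n)$ is nondecreasing for all $j$, with $\alpha>0$ known. Put $\lambda=\alpha(1+\alpha)^{-1-1/\alpha}$. If $\lceil\lambda p\rceil<p$, then with budget $p$,*

$$
\mathrm{MSE}\le\frac p{p-\lceil\lambda p\rceil}\,\mathrm{OPT}.
$$

*Proof.* For (a), train on $p$ samples and spend $\gamma p$ on new samples. The MSE is at most $v(p)/(\gamma p)$, and $\mathrm{OPT}\ge v(p)/p$.

For (b), we first show that

$$
v(n)\le(n'/n)^\alpha v(n'),\qquad 1\le n\le n'.
\tag{3.5}
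$$

Take a hierarchy that attains $v(n')$ and argue as in Lemma 1, without rounding. This gives a list of models and real sizes $0<m_0\le\dots\le m_l$ for which the product of $\sum_iw_im_i$ and (2.1) is arbitrarily close to $v(n')$.

Replace each model trained on more than $n$ samples by the member of its family trained on $n$. The cost does not grow, and the second expression in (2.1) grows by at most the factor $(n'/n)^\alpha$. As long as $q_{i+1}\le q_i$ for some $1\le i<l$, delete $g_i$ and $m_i$. This increases neither the cost nor (2.1). The remaining list belongs to $\mathcal H_n$, so the product is at least $v(n)$ by the Cauchy–Schwarz inequality. This proves (3.5).

Now train on $n=\lceil\lambda p\rceil$ samples and spend the rest on new samples. The MSE is at most $v(n)/(p-n)$. For $n'\le n$, we have $V(n')\ge v(n)/p$. For $n'>n$, the same bound follows from (3.5), because $(n')^\alpha(p-n')\le\lambda^\alpha p^{\alpha+1}\le n^\alpha p$. Hence $\mathrm{OPT}\ge v(n)/p$. ∎

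The price in (b) is thus at most $1/(1-\lambda)$. This equals $4/3$ for $\alpha=1$ and is asymptotic to $\alpha/\log\alpha$ for large $\alpha$.

## 4 Lower bounds and discussion

### 4.1 Setup of the examples

The input consists of independent standard normal variables $Z_1,Z_2,Z_3$. For $\varepsilon\in(0,1)$, set

$$
Y_1=\beta_1+\sqrt\varepsilon\,Z_1,\qquad Y_2=\beta_2+\sqrt{1-\varepsilon}\,Z_2,\qquad f^{(0)}=Y_1+Y_2 .
$$

Every low-fidelity model is a linear combination of $Y_1,Y_2,Z_3$ whose coefficients depend on the training data only through their number. The disclosed variances, correlations and costs do not depend on $\beta=(\beta_1,\beta_2)$, and neither does OPT.

A bound on the MSE that holds for every $\beta$ also holds on average over independent standard normal $\beta_1,\beta_2$. We call this average the *risk*. Let $M_i$ be the number of distinct inputs at which the algorithm evaluates a model that involves $Y_i$.

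**Lemma 5.** *The risk of every algorithm is at least*

$$
\mathbb E\Bigl[\frac\varepsilon{M_1+1}+\frac{1-\varepsilon}{M_2+1}\Bigr].
$$

*Proof.* Condition on the algorithm's own randomness and on all values of $Y_1,Y_2,Z_3$ that enter its evaluations. There are boundedly many evaluations, and each decision is determined by earlier values. The likelihood of $\beta$ is therefore a product of normal densities, exactly as for a fixed design. Under the posterior, $\beta_1$ and $\beta_2$ are independent, with variances $\varepsilon/(M_1+\varepsilon)$ and $(1-\varepsilon)/(M_2+1-\varepsilon)$. No estimate of $\mu_0=\beta_1+\beta_2$ has conditional MSE below their sum. ∎

The same argument gives the bound $\mathbb E[1/(M+1)]$ when $f^{(0)}=\beta_1+Z_1$ is observed at $M$ inputs.

### 4.2 A model that improves suddenly

We now show that the constants in Propositions 1 and 3 cannot be lowered.

**Proposition 5.**

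*(a) With reuse, the price under Assumption 2 is $R(\Lambda)$. Two families with constant costs suffice for the lower bound, and one suffices if $\Lambda=1$.*

*(b) Without reuse, the price for costs at least $w\in(0,1)$ is $R_0(w)$. One family with constant cost suffices.*

*Proof.* It remains to prove the lower bounds. We average over a random choice of the problem, as in Yao's principle.

(a) Fix $\kappa\in(0,1)$, let $p$ be large, and put $\varepsilon=p^{-3}$ and $w=\kappa\varepsilon$. For $s\in\{0,\dots,p-1\}\cup\{\infty\}$, problem $s$ has two families:

- $f_n^{(1)}=Y_2$ for all $n$, at cost $\Lambda w$;
- $f_n^{(2)}=Z_3$ for $n<s$ and $f_n^{(2)}=f^{(0)}$ for $n\ge s$, at cost $w$.

If $\Lambda=1$, we may keep only the second family, with $Y_2$ in place of $Z_3$. For large $p$, the total cost of a run, including the uncharged evaluations, is at most $p+2$.

Run the algorithm on all these problems with the same $\beta$, inputs and internal randomness. Let $N\le p+1$ be its number of high-fidelity evaluations on problem $\infty$.

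Case 1: $N<s$. The run on problem $s$ coincides with the run on problem $\infty$. Thus $M_1\le p+1$ and

$$
M_2+1\le N+1+\frac{p+2-N}{\Lambda w}\le\frac{p+3-N}{\Lambda w}.
$$

Case 2: $N\ge s$. The run on problem $s$ makes at least $s$ high-fidelity evaluations. Every other evaluation costs at least $w$, so

$$
M_2+1\le s+1+\frac{p+2-s}w\le\frac{p+3-s}w .
$$

Put $\xi(n)=\kappa(p+3)/(p+3-n)$ and $\xi(\infty)=\infty$. By Lemma 5, the risk on problem $s$ is at least

$$
\frac{\varepsilon(1-\varepsilon)}{p+3}\;\mathbb E\bigl[c(\xi(N),\xi(s))\bigr].
$$

Draw $S$ independently, and let $s$ be the least nonnegative integer with $\xi(s)\ge S$, or $s=\infty$ if $S=\infty$. If $S\le1$, the minimality of $s$ gives $p-s\ge\kappa p-4$, so $s<p$. Moreover, $N<s$ if and only if $\xi(N)<S$. Therefore $c(\xi(N),\xi(s))\ge c(\xi(N),S)$. By Lemma 2, the risk averaged over $S$ is at least $(1-o(1))\varepsilon/p$ as $p\to\infty$.

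We next bound OPT. If $S=\infty$, the hierarchy $(Y_2)$ gives

$$
\mathrm{OPT}\le\frac\varepsilon p\bigl(1+\sqrt{\Lambda\kappa}\bigr)^2 .
$$

If $S\le1$, either $s=0$ or $\xi(s-1)<S$. The perfectly correlated model then gives, uniformly in $S$,

$$
\mathrm{OPT}\le\frac w{p-s}\le\frac\varepsilon p\bigl(\max\{S,\kappa\}+o(1)\bigr).
$$

The worst-case ratio is at least the average risk divided by the average of OPT. Letting $p\to\infty$ and then $\kappa\to0$ shows that the price is at least $1/\mathbb E[\min\{S,1\}]=R(\Lambda)$.

(b) Let $f^{(0)}=\beta_1+Z_1$. The single family has cost $w$, and equals $Z_3$ for $n<s$ and $f^{(0)}$ for $n\ge s$. Let $N$ be the number of training samples bought on problem $\infty$.

If $N<s$, then $M+1\le p+3-N$. If $N\ge s$, at most $p+1-s$ is spent beyond the first $s$ training samples. Each observation of $f^{(0)}$ accounts for at least $w$ of this amount, except for one uncharged evaluation of $f_s^{(1)}$. Indeed, the uncharged evaluation of each later model requires a further training sample. Hence $M+1\le(p+3-s)/w$.

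Put $\Lambda=1/w$ and define $\xi$ by

$$
w+(1-w)\xi(n)=\frac{w(p+3)}{p+3-n}.
$$

Then also $w+(1-w)(1+\Lambda\xi(n))=(p+3)/(p+3-n)$. The risk on problem $s$ is therefore at least

$$
\frac1{p+3}\;\mathbb E\bigl[w+(1-w)\,c(\xi(N),\xi(s))\bigr].
$$

Choose $s$ from $S$ as in (a). By Lemma 2, the average risk is at least $1/(p+3)$. We have $\mathrm{OPT}\le1/p$ if $S=\infty$. Otherwise $p-s\ge wp-4$ and $\mathrm{OPT}\le w/(p-s)$. In both cases, uniformly in $S$,

$$
p\cdot\mathrm{OPT}\le w+(1-w)\min\{S,1\}+o(1).
$$

The expectation of the right-hand side tends to $1/R_0(w)$. ∎

### 4.3 Convex accuracy rates with an unknown floor

The rates in Section 4.2 are not convex. The next example uses the exponential and algebraic rates of [1], and the only uncertainty about the rates is whether one of them levels off.

**Proposition 6.** *The following hold with or without reuse. The lower bounds need only three families, with constant costs and convex accuracy rates.*

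*(a) With budget $(1+\gamma)p$ and no restriction on the costs, the price is $1/\gamma$ for $\gamma>0$, and infinite for $\gamma=0$.*

*(b) With budget $p$, under the hypothesis of Proposition 4(b) with $\alpha\ge2$, the price is at least $\alpha/(2\log\alpha+24)$.*

*Proof.* Let $r(n)=\mathrm e^{-n}$ in (a) and $r(n)=(n+1)^{-\alpha}$ in (b). Fix $\delta,\eta\in(0,1)$, and put $s=\lfloor(1-\delta)p\rfloor$ and $\varepsilon=r(s)$. We define two problems, I and II.

- In both, $f_n^{(1)}=f^{(0)}$ at cost $\eta$ and $f_n^{(2)}=Y_2$ at cost $\zeta$, for all $n$.
- The third family has cost $\zeta$. For $n\le s$, it is the same in both problems: a combination of $Y_2$ and $Z_3$ with error $r(n)$.
- For $n>s$, the third family equals $Y_2$ in problem I. In problem II, it is a combination of $f^{(0)}$ and $Z_3$ with error $r(n)$.

The errors of the third family are $\max\{r(n),\varepsilon\}$ and $r(n)$, respectively. Both sequences are convex, and in (b) they satisfy the hypothesis of Proposition 4(b). The hierarchies $(f_0^{(1)},f_0^{(2)})$ and $(f_0^{(1)},f_n^{(3)})$ show that, for sufficiently small $\zeta>0$ depending on $p$,

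$$
\mathrm{OPT}_{\rm I}\le(1+\eta)\frac{\eta\varepsilon}p,\qquad
\mathrm{OPT}_{\rm II}\le2\eta\min_{n<p}\frac{r(n)}{p-n}.
$$

Suppose that an algorithm with budget $P$ has ratio at most $C$ on both problems. Let $N$ be its total number of high-fidelity evaluations on problem I, and put $\psi=\mathbb P(N\le s)$. On problem I, only $f^{(0)}$ and the first family involve $Y_1$. At most $N+1$ evaluations of that family are uncharged, so

$$
M_1+1\le\frac{P+1-N}\eta+2P+4\le\frac{3P+5}\eta .
$$

If $N\le s$, the two runs coincide. Apply Lemma 5 to problem II on this event, and to problem I on its complement. This gives

$$
\psi\le2C(3P+5)\min_{n<p}\frac{r(n)}{r(s)(p-n)},\qquad
(1+\eta)C\ge\frac{(1-\psi)\,p}{P-s+\eta(2P+4)} .
\tag{4.1}
$$

In (a), the choice $n=p-1$ shows that $\psi\to0$ as $p\to\infty$. Hence

$$
(1+\eta)C\ge\frac1{\gamma+\delta+2\eta(1+\gamma)}.
$$

Letting $\delta,\eta\to0$ proves the lower bound, and Proposition 4(a) matches it.

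In (b), take $P=p$, $\delta=2(\log\alpha)/\alpha$ and $n=\lfloor(1-1/\alpha)p\rfloor$. Then

$$
\limsup_{p\to\infty}\psi\le6C\alpha\,(1-\delta)^\alpha(1-1/\alpha)^{-\alpha}\le\frac{24C}\alpha .
$$

Letting $p\to\infty$ and then $\eta\to0$ in (4.1) gives $C\delta\ge1-24C/\alpha$, which is the claim. ∎

### 4.4 Discussion

With reuse, the price does not depend on the depth of the hierarchy. It depends on how different the costs of the families are: $R(1)\approx1.58$, $R(2)=2$, $R(10)\approx4.43$ and $R(100)\approx22$. Continued training loses no high-fidelity samples, because they can be reassigned to estimation. It does use up the budget for estimating the means of the low-fidelity models. Waiting for a cheap family to improve is therefore risky when the model to fall back on is expensive.

For the two trained families in the plasma example of [1], the fitted costs differ by a factor of about $1900$ at $n=1216$. Knowing only this factor gives a price of about $250$. The fitted accuracy exponents, however, are $0.86$ and $0.22$. Knowing only that no error falls faster than $1/n$ gives a price of at most $4/3$.

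**Remark 1.** The examples show what can be guaranteed from the rates alone. They do not show that a particular training method, such as a reduced basis or a neural network, produces the worst case.

## 5 Conclusions

For monotone rates and reusable training samples, context-aware estimation can do without advance knowledge of the rates at a loss of exactly $R(\Lambda)$ in the worst-case MSE ratio. For one family, the loss is $\mathrm e/(\mathrm e-1)$, and one eighth more budget removes it. For heterogeneous hierarchies with unrestricted costs, no constant ratio is possible at equal budget, and matching the benchmark can require twice the budget.

Two questions remain open. We have not determined the smallest budget factor in Proposition 2. We also do not know whether the upper bounds persist when the correlations of the trained models must themselves be estimated within the budget.
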